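# The complexity of intermediate logics that omit a tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite tree $T$ there is a purely implicational axiom whose Kripke frames are the posets that do not contain $T$. We show that an extension of Intuitionistic Logic by finitely many such axioms, for trees with at least two points, is either coNP-complete or PSPACE-hard. It is coNP-complete, with counter-models of polynomial size, if one of the trees belongs to one of three explicit families. Otherwise it is PSPACE-hard and needs exponential counter-models. We then determine the exact complexity when the omitted tree is a root followed by $m$ disjoint chains, each with at least three points. The logic is coNP-complete for $m=1$, PSPACE-complete for $m=2$ and coNEXPTIME-complete for every $m\ge 3$. All lower bounds hold for implicational formulas. All these logics have labelled calculi with the sub-formula property, so that property does not imply membership in PSPACE, unless PSPACE = NEXPTIME.

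## 1 Introduction

Statman [12] proved that Intuitionistic Propositional Logic $\mathbf{Int}$ and its implicational fragment $\mathbf M_\to$ are PSPACE-complete. Haeusler [5] extended his translation to Natural Deduction systems with general introduction and elimination rules. He concluded that such a system is in PSPACE when it has the sub-formula property, and PSPACE-complete when it also includes $\mathbf M_\to$. He proposed to carry the analysis over to labelled systems.

The hardness claim is immediate when the logic has the same implicational theorems as $\mathbf M_\to$. Mere inclusion is not enough, as Classical Logic shows. This article asks what happens when implicational theorems are added. We study the axioms that forbid a finite tree to occur in a Kripke frame. The axioms of bounded depth and bounded width are of this kind. So is the axiom of interval orders, which forbids two incomparable chains of two points.

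These are subframe logics in the sense of Fine [4] and Zakharyaschev [13]. They have counter-models of exponential size [13], and those of bounded depth or width have counter-models of polynomial size; see [2, Ch. 18]. The usual PSPACE-hardness arguments, due to Ladner [8] and Chagrov [1] and generalized by Jeřábek (see [7, Thm. 2.12]), need all finite binary trees to be available. They do not apply once a tree is forbidden. In modal logic, Hemaspaandra and Schnoor [6] proved an NP/PSPACE-hard dichotomy for frames defined by universal Horn sentences, and Michaliszyn and Otop [10] proved a NEXPTIME upper bound for universal classes of transitive frames. Omitting a tree is a universal condition, but in general not a Horn one.

We prove three theorems. Theorem 1 covers all sets of trees with at least two points. It says exactly when counter-models of polynomial size exist, and shows that every other case is PSPACE-hard. Theorem 2 shows that forbidding two incomparable chains always gives a logic in PSPACE. Theorem 3 shows that forbidding three or more gives a coNEXPTIME-complete logic, provided that two of the chains have at least three points and a third has at least two. In particular, the logic of the posets without $m$ mutually incomparable chains of $k$ points has the following complexity (for $mk>1$).

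| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $k\le2$ | coNP-complete | coNP-complete | coNP-complete |
| $k\ge3$ | coNP-complete | PSPACE-complete | coNEXPTIME-complete |

Two standard ideas are used throughout: the encoding of quantifiers by branching [8, 12], and the selection of maximal points [4, 13].

## 2 Translating conditions on posets into $\mathbf M_\to$

Posets are finite unless stated otherwise. We say that $P$ *contains* $Q$ if $Q$ is isomorphic to an induced sub-poset of $P$, and that $P$ *omits* $Q$ otherwise. Two subsets are *incomparable* if no point of one is equal or comparable to a point of the other.

We write $P+Q$ for disjoint union, $rP$ for the union of $r$ copies of $P$, $\mathbf k$ for the chain with $k$ points, and $\langle P\rangle$ for $P$ with a new least point. A *tree* is a poset with a least point in which the predecessors of each point form a chain. Its *trunk* is the set of points comparable to all points, and its *crown* is the rest. A crown is empty or disconnected.

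All our formulas come from the following notion. A *literal* is a condition "bit $j$ has value $v$" on binary words.

**Definition 1 (Specifications).** A *specification* consists of a word length $N$, finitely many *sorts*, one of which is the *start*, and finitely many conditions. A *realization* in a poset $P$ gives, for each sort $\sigma$, an antichain of *$\sigma$-points*, each carrying a word in $\{0,1\}^N$. There must be a point of the start sort, and all the conditions must hold. The conditions are of three kinds, where $A$ and $B$ are possibly empty conjunctions of literals.

- An *exclusion* $(\sigma,A)$: no $\sigma$-point satisfies $A$.
- A *demand* $\sigma\leadsto\tau$: every $\sigma$-point is $\le$ some $\tau$-point.
- A *ban* $(\sigma,A)\nleq(\tau,B)$: no $\sigma$-point satisfying $A$ is $\le$ a $\tau$-point satisfying $B$.

A *demand copying the bits in $J$* abbreviates the demand $\sigma\leadsto\tau$, the ban $\tau\nleq\sigma$, and the bans $(\sigma,\text{bit }j=v)\nleq(\tau,\text{bit }j=1-v)$ for $j\in J$ and $v\in\{0,1\}$. It gives each $\sigma$-point a strictly larger $\tau$-point that agrees with it on $J$.

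**Lemma 1.** From a specification one can compute in polynomial time an implicational formula that is refutable in a poset $P$ if and only if the specification has a realization in $P$.

*Proof of lemma.* We use variables $q_\sigma$ and $p_{\sigma,j}$, and a variable $z$ for each ban. For sort $\sigma$, translate "bit $j=1$" as $p_{\sigma,j}$ and "bit $j=0$" as $p_{\sigma,j}\to q_\sigma$. Write $A^\sigma\to\theta$ for $\theta$ preceded by the translated literals of $A$ as successive antecedents. The hypotheses are:

- $A^\sigma\to q_\sigma$ for an exclusion;
- $q_\tau\to q_\sigma$ for a demand;
- $A^\sigma\to(z\to q_\sigma)\to q_\sigma$ and $B^\tau\to z\to q_\tau$ for a ban.

The formula is $q_{\rm start}$ preceded by all the hypotheses.

In a finite Kripke model, call a maximal point refuting $q_\sigma$ a $\sigma$-point, and read its word from the variables $p_{\sigma,j}$. At such a point, $\theta\to q_\sigma$ holds exactly when $\theta$ fails. Also, $\theta_1\to\dots\to\theta_r\to q_\sigma$ holds everywhere exactly when no $\sigma$-point satisfies all the $\theta_i$. Hence, above a point where the hypotheses hold and $q_{\rm start}$ fails, these points form a realization.

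Conversely, take a realization. Let $q_\sigma$ fail exactly at the points $\le$ some $\sigma$-point. Let $p_{\sigma,j}$ fail exactly at the points $\le$ some $\sigma$-point whose bit $j$ is $0$. Let the variable $z$ of a ban hold exactly at the points $\ge$ some $\sigma$-point satisfying $A$. Since each sort is an antichain, this model gives back the same $\sigma$-points and words. By the two observations above, all the hypotheses hold everywhere, while $q_{\rm start}$ fails at a start point. Q.E.D.

Given a tree $T$, take its points as sorts and its root as start. Demand $a\leadsto b$ whenever $b$ covers $a$, and ban $a\nleq b$ whenever $a\not\le b$ in $T$. This specification has a realization in $P$ exactly when $P$ contains $T$. Let $\alpha_T$ be its formula.

**Definition 2.** For a set $\mathcal T$ of trees, each with at least two points, $L(\mathcal T)$ is the intermediate logic $\mathbf{Int}+\{\alpha_T:T\in\mathcal T\}$. For a single tree we write $L(T)$.

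Intermediate logics with implicational axioms have the finite model property (McKay [9]). So $L(\mathcal T)$ is the set of formulas valid in all finite posets that omit every member of $\mathcal T$. It is coNP-hard, since a specification with one sort and only exclusions expresses the satisfiability of a set of clauses.

**Definition 3 (Witness trees).** A *witness tree with $n$ colours* is a poset with a least point, in which every other point $y$ has a *parent* $\pi(y)<y$ and one of $n$ colours, such that:

- (W1) points of the same colour are pairwise incomparable;
- (W2) if $y'\ne y$ has the colour of $y$, then $\pi(y)\not\le y'$;
- (W3) children of the same point are pairwise incomparable.

The words child, ancestor, descendant and depth refer to $\pi$. The order may have many more comparabilities than $\pi$ generates. By (W1), a chain has at most $n+1$ points. By (W2), a point has at most $n$ children. A point together with its descendants is again a witness tree.

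**Lemma 2.** If a formula with $n$ sub-formulas is refutable in $P$, it is refutable in a sub-poset of $P$ that is a witness tree with $n$ colours.

*Proof of lemma.* We may assume that the formula is refuted at a least point $x_0$. For each sub-formula $\psi$, let $M_\psi$ be the set of maximal points refuting $\psi$. Call $S\ni x_0$ *closed* if every $x\in S$ refuting $\psi$ is $\le$ some point of $S\cap M_\psi$. A maximal point refuting $\chi\to\chi'$ satisfies $\chi$ and refutes $\chi'$. So, by induction, restriction to a closed set preserves the truth of all sub-formulas.

Take a minimal closed set $S$. For each $y\in S\setminus\{x_0\}$ there are $x\in S$ and $\psi$ such that $x<y$ and $y$ is the only point of $S\cap M_\psi$ above $x$. Choose such a pair with $x$ maximal. Let $x$ be the parent of $y$ and $\psi$ its colour. Then (W1) and (W2) are immediate. If $y<z$ were children of the same $x$, then $y$ would be a larger candidate than $x$ for the parent of $z$. This gives (W3). Q.E.D.

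A witness tree has at most $(n+1)n^n$ points. Thus $L(\mathcal T)$ is in coNEXPTIME for every finite $\mathcal T$.

## 3 Polynomial counter-models or PSPACE-hardness

**Definition 4 (Tame trees).** Let $V=\langle\mathbf 1+\mathbf 1\rangle$. A tree is *tame* if, for some $r\ge1$, its crown is contained in one of
$$
A_r=rV,\qquad B_r=\langle V+r\mathbf 1\rangle+r\mathbf 1,\qquad C_r=\langle\mathbf 2+\mathbf 2+r\mathbf 1\rangle+r\mathbf 1 .
$$

We first show that every large witness tree contains all three posets. The next lemma finds the $2r$ single points of $B_r$ and $C_r$.

**Lemma 3.** Let a witness tree with $n$ colours have more than $3r^3n^2$ pairwise incomparable copies $D_i$ of a nonempty poset $D$. Suppose that each $D_i$ has a point $a_i$ whose parent is strictly below all of $D_i$. Then the witness tree contains $\langle D+r\mathbf 1\rangle+r\mathbf 1$.

*Proof of lemma.* Suppose not. For a set $J$ of more than $r$ indices, let
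$$N_J(x)=\{j\in J: x\le\text{some point of }D_j\}.$$
For $i\in J$ we have $N_J(a_i)=\{i\}$, while $N_J$ takes the value $J$ at the root. Among $a_i$ and its ancestors, let $m_i$ be the one nearest to the root with $|N_J(m_i)|\le r$. Put $x_i=\pi(m_i)$.

The point $x_i$ is strictly below $D_i$. It is also below points $z_j\in D_j$ for $r$ indices $j\in J$ other than $i$. Together these form a copy of $\langle D+r\mathbf 1\rangle$. Let $K_i$ consist of $i$ and these $r$ indices.

Consider a point $m$ of the same colour as $m_i$ with $N_J(m)\cap K_i=\emptyset$. It is below no point of the copy, and it differs from $m_i$. By (W2) it is not above $x_i$, so it is incomparable with the whole copy. By (W1) and our assumption, there are fewer than $r$ such points $m$.

For each colour that some $m_i$ has, consider the points $m$ of that colour with $1\le|N_J(m)|\le r$. Choose a maximal family of them whose sets $N_J(m)$ are pairwise disjoint. At most $r+1$ of these sets meet $K_i$, so the family has at most $2r$ members. Remove from $J$ all the indices in all the chosen sets. We remove at most $2r^2n$ indices, and by maximality every $N_J(m_i)$ loses one.

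Suppose that more than $r$ indices remain. For each remaining $i$, either $m_i$ moves towards the root, or it stays and $N_J(m_i)$ shrinks. In both cases
$$r\cdot\operatorname{depth}(m_i)+|N_J(m_i)|$$
decreases. This quantity has at most $rn$ possible values. So at most $r$ indices remain after $rn$ removals, and there were at most $r+2r^3n^2\le 3r^3n^2$ to begin with. This is a contradiction. Q.E.D.

**Proposition 1.** For fixed $r$, a witness tree with $n$ colours that omits $A_r$, $B_r$ or $C_r$ has $O(n^6)$ points.

*Proof of proposition.* Suppose first that it omits $A_r$ or $B_r$. For each point with at least two children, choose two of them, and label the point with their pair of colours. By (W3) the three points form a copy of $V$. By (W2), the copies at different points with the same label are incomparable.

If $A_r$ is omitted, each label occurs fewer than $r$ times. If $B_r$ is omitted, Lemma 3 with $D=V$ shows that each label occurs at most $3r^3n^2$ times outside the root. So $O(n^4)$ points have more than one child. Hence there are $O(n^5)$ leaves and $O(n^6)$ points.

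Now suppose that $C_r$ is omitted. Call $\{\pi(v),v\}$ an *edge of depth $d$* when $v$ has depth $d$. Let $\mu_d$ be the largest number of pairwise incomparable edges of depth $d$. Then $\mu_1\le1$.

Take $\mu_{d+1}$ pairwise incomparable edges $u_i<v_i$ of depth $d+1$. Join two indices $i\ne j$ if $\pi(u_i)\le u_j$ or $\pi(u_j)\le u_i$, and take a maximal matching in this graph. A matched pair with $\pi(u_i)\le u_j$ gives a copy $\{u_i,v_i,u_j,v_j\}$ of $\mathbf 2+\mathbf 2$ strictly above $\pi(u_i)$. By Lemma 3 the matching has at most $3r^3n^2$ pairs.

The edges $\{\pi(u_i),u_i\}$ of the unmatched indices are pairwise incomparable. Therefore $\mu_{d+1}\le\mu_d+6r^3n^2$, and $\mu_d=O(n^3)$ for all $d$. By (W2), the edges ending in points of one depth and one colour are pairwise incomparable. So there are $O(n^5)$ points. Q.E.D.

For the lower bound we need a branching poset that contains only tame trees. Given a tree $\Theta$, let $\Theta^*$ have the same points, with $x<y$ if $y$ is a child of $x$ or $\operatorname{depth}(y)\ge\operatorname{depth}(x)+2$. Call $\Theta$ *slow* if its points of even depth have at most two children and its points of odd depth have at most one.

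**Lemma 4.** If $\Theta$ is slow, every tree contained in $\Theta^*$ is tame.

*Proof of lemma.* Let $F$ be the crown, which we may assume nonempty and hence disconnected. If the depths of its points differ by at most one, each component consists of a point and at most two of its children. Then $F$ is contained in some $A_r$.

Otherwise take $x,z\in F$ with $\operatorname{depth}(z)\ge d+2$, where $d=\operatorname{depth}(x)$. They lie in one component $G$. Every point of $F\setminus G$ is incomparable with both, so it has depth $d+1$. Hence $F\setminus G$ is an antichain, and $G$ lies within the depths $d,d+1,d+2$.

The root of $G$ has depth $d$, and the points of $G$ of depth $d+1$ are its children in $\Theta$. If $d$ is even, there are at most two of these, each with at most one child, and $F$ is contained in some $C_r$. If $d$ is odd, there is at most one, with at most two children, and $F$ is contained in some $B_r$. Q.E.D.

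**Theorem 1.** Let $\mathcal T$ be a set of trees, each with at least two points.

1. If some member of $\mathcal T$ is tame, every non-theorem of $L(\mathcal T)$ has a counter-model of polynomial size on a frame of the logic. If $\mathcal T$ is also finite, $L(\mathcal T)$ is coNP-complete.
2. If no member is tame, $L(\mathcal T)$ is PSPACE-hard, already for implicational formulas. Moreover, it has implicational non-theorems with $O(n^2)$ symbols that need $2^n$ points to be refuted on a frame of the logic.

*Proof of theorem.* (1) Let $T\in\mathcal T$ be tame, with a trunk of $s$ points. By Lemma 2, a non-theorem with $n$ sub-formulas is refuted in a witness tree that omits all of $\mathcal T$. It has $O(n^{s-1})$ points of depth less than $s$. If $T$ is a chain, these are all its points.

Otherwise, the descendants of a point of depth $s-1$ omit the crown of $T$, since that point and its ancestors would supply the trunk. By Proposition 1, the witness tree has $O(n^{s+5})$ points. For finite $\mathcal T$, one can guess it and check it in polynomial time.

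(2) Take a quantified Boolean formula $Q_1x_1\dots Q_nx_n\,\theta$, with $\theta$ in conjunctive normal form. Use words of length $n$ and arrange the sorts in layers $0,\dots,2n$, with the start in layer $0$. If $Q_i$ is universal, layer $2i-1$ has two sorts, whose exclusions fix bit $i$ to $0$ and to $1$. Every other layer has one sort.

Each sort demands each sort of the next layer. Demands into layer $2i-1$ copy the first $i-1$ bits, and demands into layer $2i$ copy the first $i$ bits. The last sort excludes the words that falsify a clause of $\theta$.

A realization in any poset yields a winning strategy for the existential player, by following the demands. Conversely, a winning strategy, written out along the layers, is a slow tree $\Theta$. It gives a realization in $\Theta^*$, because the only comparabilities between consecutive layers are those of $\Theta$. By Lemma 4, $\Theta^*$ omits all of $\mathcal T$. So the formula of Lemma 1 is a non-theorem of $L(\mathcal T)$ exactly when the quantified formula is true.

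If all the quantifiers are universal and $\theta$ has no clauses, every realization has $2^n$ points of the last sort. Q.E.D.

For $m\ge2$ and $k_1\ge\dots\ge k_m\ge1$, write
$$L(k_1,\dots,k_m)=L(\langle\mathbf k_1+\dots+\mathbf k_m\rangle).$$
This is the logic of the posets omitting $\mathbf k_1+\dots+\mathbf k_m$, since it suffices to consider frames with a least point. The tree is tame exactly when $k_1+k_2\le4$.

## 4 Omitting two chains

**Theorem 2.** If $h\ge k\ge1$ and $h+k\ge5$, then $L(h,k)$ is PSPACE-complete.

*Proof of theorem.* Hardness follows from Theorem 1. Let $\varphi$ have $n$ sub-formulas, and let $\Sigma$ consist of these and $\top$.

A *profile* is a function $d:\Sigma\to\{0,\dots,n+1\}$ with $d(\top)>0$. Its *support* is $\{\psi:d(\psi)>0\}$. We require that the support omits $\bot$, respects $\wedge$ and $\vee$, and contains $\chi'$ whenever it contains $\chi$ and $\chi\to\chi'$. Put
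$$d\prec d'\quad\text{if}\quad d'(\psi)>d(\psi)\text{ for all }\psi\text{ in the support of }d .$$
This is a strict partial order, along which supports grow.

A *table* is a set $E\subseteq\Sigma^2\times\{0,\dots,n+1\}^2$. It is *safe* if there are no entries $(\psi,\chi,a,b)$ and $(\psi,\chi,a',b')$ in $E$ and integers $i,j\ge1$ with
$$a\ge i+h-1,\qquad b\le j,\qquad a'\le i,\qquad b'\ge j+k-1. \tag{$*$}$$
A profile $d$ is *$E$-good* if the following two conditions hold.

- The tuple $(\psi,\chi,d(\psi),d(\chi))$ is in $E$ for all $\psi,\chi\in\Sigma$.
- For each $\chi\to\chi'\in\Sigma$ outside the support of $d$, either $d$ itself or some $E$-good $d'\succ d$ has $\chi$ in its support and $\chi'$ outside it.

This recursion has depth at most $n+1$, because $d(\top)$ increases. So goodness is decidable in polynomial space. Tables have polynomial size, so it remains to show that $\varphi\notin L(h,k)$ exactly when, for some safe $E$, some $E$-good profile has $d(\varphi)=0$.

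Suppose that $\varphi\notin L(h,k)$. By Lemma 2, it is refuted in a poset that omits $\mathbf h+\mathbf k$ and whose chains have at most $n+1$ points. Let $d_x(\psi)$ be the largest size of a chain of points satisfying $\psi$ that ends at $x$, or $0$ if $x$ refutes $\psi$. Then $x<y$ implies $d_x\prec d_y$. Let $E$ consist of the tuples that occur in these profiles. All the $d_x$ are $E$-good.

Suppose that the entries of $x$ and $y$ satisfied $(*)$. Then $x$ ends a chain of $h$ points whose first point $x_1$ has $d_{x_1}(\psi)\ge i$. Likewise $y$ ends a chain of $k$ points whose first point $y_1$ has $d_{y_1}(\chi)\ge j$. By $(*)$, neither $x_1<y$ nor $y_1<x$. Also $x_1=y$ would give $y_1<x$, and symmetrically. So the two chains are incomparable, a contradiction. Thus $E$ is safe.

Conversely, let $E$ be safe, and order the $E$-good profiles by $\prec$. Let each variable hold at the profiles whose support contains it. By induction, a member of $\Sigma$ holds at $d$ exactly when it is in the support of $d$.

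Suppose that $d_1\prec\dots\prec d_h$ and $d'_1\prec\dots\prec d'_k$ are incomparable chains. As $d_1\not\prec d'_k$, there is $\psi$ with $i=d_1(\psi)\ge1$ and $d'_k(\psi)\le i$. As $d'_1\not\prec d_h$, there is $\chi$ with $j=d'_1(\chi)\ge1$ and $d_h(\chi)\le j$. The entries of $d_h$ and $d'_k$ for $(\psi,\chi)$ then satisfy $(*)$, which is impossible. So the model omits $\mathbf h+\mathbf k$. Q.E.D.

## 5 Omitting three chains

In the last proof, each chain had to be kept apart from one other chain, and a single sub-formula sufficed for that. With three chains, two such requirements apply at once. We use this to combine two tests on half-words into one test on whole words.

Fix three chain lengths, two of them at least $3$ and the third at least $2$. We can name them $h,k,l$ so that $3\le l\le k$ and one of the following holds:
$$\text{(I)}\ \ k=l\le h,\qquad\qquad\text{(II)}\ \ 2\le h<l .$$
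Put $F=\mathbf h+\mathbf k+\mathbf l$.

We reduce from the following problem, which we call *Disjoint Choice*. The input consists of circuits for two relations $R,R'$ on $\{0,1\}^n$, where $n$ is a power of two. The question is whether there are total functions $f\subseteq R$ and $f'\subseteq R'$ with disjoint ranges.

Succinct 3-SAT, which is NEXPTIME-complete [11, Ch. 20], reduces to this problem. Let $R$ relate the number of a clause to its literals, and let $R'$ relate the number of a variable to its two literals, padding both numberings by repetition. Then $f'$ chooses the false literals and $f$ chooses a true literal in each clause.

### 5.1 The specification

We build a set of *channels* and a set of ordered pairs of channels. Each channel $a$ has a *length* $\ell_a\in\{k,l\}$. We begin with two channels $\alpha_0,\beta_0$ of length $k$ and the *initial pair* $(\alpha_0,\beta_0)$.

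To *split* a pair $(\alpha,\beta)$ is to create two new *twin* channels $\gamma,\gamma'$, of lengths $k$ and $l$, and the four pairs
$$(\alpha,\gamma),\quad(\gamma,\beta),\quad(\alpha,\gamma'),\quad(\gamma',\beta).$$
The pairs so created are called *tests*, and each has a *block* of bit positions.

We split the initial pair, call its twins $\eta,\eta'$, and give all four tests the block $\{1,\dots,n\}$. We then split every test whose block has more than one position. The two new tests involving $\gamma$ receive the first half of the block, and the two involving $\gamma'$ receive the second half.

This creates $O(n^2)$ channels. Every other test involving $\gamma$ pairs it with a channel created inside $(\alpha,\gamma)$ or $(\gamma,\beta)$, and similarly for $\gamma'$. Hence:

> **(U)** $\alpha$ is the only channel $a$ such that $(a,\gamma)$ and $(a,\gamma')$ are both tests, and $\beta$ is the only channel $b$ such that $(\gamma,b)$ and $(\gamma',b)$ are both tests.

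Each channel $a$ has three integer *levels*, related by
$$\operatorname{top}(a)=\operatorname{bot}(a)+\ell_a-1,\qquad \operatorname{aim}(a)=\operatorname{top}(a)+h-2 .$$
We set $\operatorname{bot}(\alpha_0)=0$ and $\operatorname{top}(\beta_0)=\operatorname{aim}(\alpha_0)$. When $(\alpha,\beta)$ is split, we set $\operatorname{top}(\gamma)=\operatorname{top}(\gamma')=\operatorname{aim}(\alpha)$. By induction, every pair $(\alpha,\beta)$ satisfies
$$\operatorname{top}(\beta)\le\operatorname{aim}(\alpha). \tag{1}$$
Let $M$ be the largest of the levels $\operatorname{aim}(a)$.

A word has an $n$-bit field $u$, an $n$-bit field $w$, and auxiliary bits for the gates of the two circuits. The specification starts with the layers used in Theorem 1 for $n$ universal quantifiers. Their last sort $g$ thus has a point for every value of $u$.

There is also a sort $[a,r]$ for each channel $a$ and each level $r$ with $\operatorname{bot}(a)\le r\le M$. We call $[a,\operatorname{bot}(a)]$ and $[a,\operatorname{top}(a)]$ the *bottom* and the *top* of $a$. The conditions on these sorts are as follows.

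- **(S1)** The sort $g$ demands every bottom, copying $u$. Exclusions on the gate bits require $(u,w)\in R$ at the bottom of $\eta$, and $(u,w)\in R'$ at the bottom of $\eta'$. At every other bottom, exclusions require $w=u$.
- **(S2)** For $r<M$, the sort $[a,r]$ demands $[a,r+1]$, copying $w$.
- **(S3)** The bottom of $\alpha_0$ demands $[\beta_0,\operatorname{aim}(\alpha_0)]$, copying $w$.
- **(S4)** The bottom of a channel is banned from being $\le$ the top of its twin.
- **(S5)** For each test $(\alpha,\beta)$, the sort $[\beta,\operatorname{aim}(\alpha)]$ is banned from being $\le$ the bottom of $\alpha$. If the block is $\{j\}$, a bottom point of $\alpha$ is also banned from being $\le$ a $[\beta,\operatorname{aim}(\alpha)]$-point with the same bit $w_j$.

The specification can be computed in polynomial time.

**Lemma 5.** If the specification has a realization in a poset omitting $F$, the instance of Disjoint Choice is positive.

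*Proof of lemma.* We claim the following for each test $(\alpha,\beta)$. If $x$ is a bottom point of $\alpha$, $y$ is a $[\beta,\operatorname{aim}(\alpha)]$-point, and their $w$-fields agree on the block, then $x\not\le y$. For a block with one position, this is (S5).

Suppose that the test was split into $\gamma,\gamma'$, and that $x\le y$. By (S5), $x<y$. By (S2), we can extend these two points to a chain $X$ of $h$ points. It ends in $\beta$ at level
$$\operatorname{aim}(\alpha)+h-2=\operatorname{aim}(\gamma)=\operatorname{aim}(\gamma'),$$
and its last point has the same $w$ as $y$.

By (S1) and (S2), there are chains $Y,Y'$ running from bottom to top of $\gamma,\gamma'$ and carrying the same $w$ as $x$. They have $k$ and $l$ points. The claim for the four smaller tests says that $X$ is incomparable with both. By (S4) they are incomparable with each other. This is a copy of $F$, and the claim follows.

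By (S1), the bottom points of $\eta$ and $\eta'$ provide total functions $f\subseteq R$ and $f'\subseteq R'$. Suppose that some $w$ lies in both ranges. Take a bottom point $x$ of $\alpha_0$ carrying $w$, and the point $y>x$ given by (S3). The same argument, with chains of $\eta$ and $\eta'$ carrying $w$, again produces $F$. So the ranges are disjoint. Q.E.D.

### 5.2 A realization that omits $F$

Suppose now that $f$ and $f'$ have disjoint ranges. Give the channels *ranks* in a linear order, so that two different channels have the same rank only if they are twins. When $(\alpha,\beta)$ is split, its twins receive a new rank strictly between those of $\alpha$ and $\beta$. The words *lower* and *higher* will refer to ranks. Define
$$
e(a,b)=\begin{cases}
0&\text{if }a=b,\\
\ell_a-2&\text{if }a,b\text{ are twins},\\
h+\ell_a-4&\text{if }a\text{ is lower than }b,\\
\max(0,\ell_a-\ell_b)&\text{if }a\text{ is higher than }b.
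\end{cases}
$$

The function $e$ satisfies $e(a,b)\le e(a,x)+e(x,b)$. To see this, we may assume that $a,b,x$ are distinct. Always $e(a,b)\ge\max(0,\ell_a-\ell_b)$, which settles the case where $a$ is higher than $b$. In the other cases, either $x$ is higher than $a$ or $x$ is lower than $b$. Either way, $e(a,x)+e(x,b)\ge h+\ell_a-4\ge e(a,b)$.

Put $c(a,b)=e(a,b)+e(b,a)$. Then
$$
c(a,a)=0,\qquad c(a,b)=k+l-4\ \text{ for twins},\qquad c(a,b)=h+\max(\ell_a,\ell_b)-4\ \text{ otherwise.} \tag{2}
$$

The *main points* are the triples $(a,u,r)$, where $[a,r]$ is a sort and $u\in\{0,1\}^n$. Such a point has sort $[a,r]$ and first field $u$. Its $w$-field is $f(u)$ if $a=\eta$, is $f'(u)$ if $a=\eta'$, and is $u$ otherwise. At the bottoms of $\eta$ and $\eta'$, the auxiliary bits are the gate values. The points with given $a$ and $u$ form a *track*.

No main point is placed below a bottom point. Let $x=(a,u,r)$, and let $y=(b,v,s)$ be a main point that is not a bottom. We put $x<y$ if $s-r>e(a,b)+1$, and not if $s-r\le e(a,b)$. If $s-r=e(a,b)+1$, we call the pair $(x,y)$ *tight* and use the following rules.

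- **(R1)** If $a=b$, then $x<y$ iff $u=v$.
- **(R2)** If $a,b$ are twins, then $x<y$ iff $x$ is not a bottom.
- **(R3)** If $a$ is higher than $b$, then $x<y$ iff $x$ is a bottom or $y$ is a top.
- **(R4)** If $a$ is lower than $b$, then $x<y$ iff $x$ is a bottom, with two further restrictions. If $(a,b)$ is a test, the $w$-fields must differ on its block. If $(a,b)$ is the initial pair, we require $u=v$.

In (R4), when $x$ is a bottom, tightness means that $s=\operatorname{aim}(a)$. The relation is transitive, because two consecutive steps from channel $a$ to channel $b$ raise the level by at least $e(a,b)+2$.

Below the main points we put the tree $\Theta$ that generates all values of $u$. Its leaves have depth $2n$. Regard the bottom points with first field $u$ as children of the leaf $u$, of depth $2n+1$. Give all other main points depth $2n+2$. For $x\in\Theta$, put $x<y$ if $y$ is a child of $x$ or its depth exceeds that of $x$ by at least two.

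Call the resulting poset $H$. It realizes the specification. Indeed, (S1) holds by construction, (S2) by (R1), (S4) by (R2), and (S3) and (S5) by (R4). The bans in the reverse directions hold because levels increase along the order.

**Lemma 6.** $H$ omits $F$.

*Proof of lemma.* Suppose that $H$ has three pairwise incomparable chains with $h$, $k$ and $l$ points. Let $X,X'$ be two of them, with $\lambda,\lambda'$ points. Then $\lambda,\lambda'\ge2$ and $\lambda+\lambda'\ge5$.

*The chains consist of main points.* Suppose that $X$ starts in $\Theta$, at depth $j$. Then $X'$ ends at depth at most $j+1$. So it starts in $\Theta$, at a depth $j'\le j+2-\lambda'$. Symmetrically $j\le j'+2-\lambda$. This gives $\lambda+\lambda'\le4$, a contradiction.

*Inequalities for two chains.* Let $X$ run from channel $a$ at level $r$ to channel $b$ at level $s$, and use primes for $X'$. The last point of $X'$ is not a bottom and is not above the first point of $X$. Hence
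$$r'+\lambda'-1+e(a',b')\ \le\ s'\ \le\ r+e(a,b')+1 .$$
The triangle inequality gives
$$r'-r\le e(a,a')+2-\lambda'. \tag{3}$$
Adding these inequalities to their symmetric versions, and applying the triangle inequality at either end, we get
$$\lambda+\lambda'-4\le c(a,a')\qquad\text{and}\qquad\lambda+\lambda'-4\le c(b,b'). \tag{4}$$
In particular $a\ne a'$ and $b\ne b'$.

Call the two chains *critical* if $\lambda+\lambda'-4=c(a,a')$. In that case every inequality leading to (3) is an equality, and so is every inequality leading to its symmetric version. Thus every step of both chains is tight, and $e(a,b')=e(a,a')+e(a',b')$. Also, both *cross pairs*, formed by the first point of one chain and the last point of the other, are tight.

*Two of the chains, with $k$ and $l$ points, start in twin channels.* In case (II) we have $k+l-4>h+k-4$, so this follows from (2) and (4).

Consider case (I), where all channels have length $k$. Let the chains with $h,k,k$ points start in channels $a_1,a_2,a_3$, at levels $r_1,r_2,r_3$. If $a_1$ is the twin of $a_2$ or $a_3$, then (4) gives $h=k$ and the assertion holds. It also holds if $a_2,a_3$ are twins.

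So suppose that the three ranks are different, with $a_2$ lower than $a_3$. Put $p=h+k-4$. Among these channels, $e$ is $p$ upwards and $0$ downwards. The first chain is critical with each of the other two, so
$$r_j=r_1+e(a_1,a_j)+2-k\qquad(j=2,3).$$
Hence $r_3-r_2$ is $0$ or $p$. But (3), applied in both directions to the second and third chains, gives $k-2\le r_3-r_2\le p-(k-2)$. This is impossible, since $k\ge3$.

*These two chains are tracks from bottom to top.* Let them start in the twins $a,a'$ and end in $b,b'$. They are critical, so
$$e(a,b')=\ell_a-2+e(a',b').$$
This fails if $b'=a$. It fails if $b'$ is lower than $a$, since then $e(a,b')\le\ell_a-3$. It fails if $b'$ is higher than $a$, since it would give $\ell_{a'}=2$. So $b'=a'$, and symmetrically $b=a$.

The cross pairs are tight and not ordered. By (R2) both chains start at bottoms, and by tightness both end at tops. By criticality, each step raises the level by exactly one, so it has $e=0$. Such a step either stays in its channel or goes to a lower one, and a chain that went lower could not return. By (R1), each chain lies in one track.

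*The third chain does not exist.* Let the two tracks be $Y$ and $Y'$. They lie in the twins $\gamma,\gamma'$ of lengths $k,l$, created by splitting $(\alpha,\beta)$. Let the third chain $X$, with $h$ points, run from $x$ in channel $a$ to $y$ in channel $b$. By (4), neither $a$ nor $b$ is $\gamma$ or $\gamma'$. By (2), $X$ and $Y$ are critical.

The two cross pairs of $X$ and $Y$ are tight and not ordered. One of them starts at a bottom and the other ends at a top. By (R3), $b$ is higher than $\gamma$ and $a$ is lower than $\gamma$. So some step of $X$ goes to a higher channel. That step is tight, so by (R4) it starts at a bottom. It is therefore the first step, and $x$ is a bottom point.

Now apply (R4) to the two cross pairs. We find that $(a,\gamma)$ and $(\gamma,b)$ are tests, and that $x$ and $y$ agree with $Y$ in the $w$-field on the respective blocks. Tightness also shows that $\operatorname{aim}(a)=\operatorname{top}(\gamma)$ and that $y$ has level $\operatorname{aim}(\gamma)$.

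Twins have the same top and the same aim, so the cross pairs of $X$ and $Y'$ are tight as well. The same conclusions follow for $\gamma'$. By (U), $a=\alpha$ and $b=\beta$.

The first step of $X$ reaches level $\operatorname{aim}(\alpha)$, and the other $h-2$ steps reach level $\operatorname{aim}(\alpha)+h-2$. Each of these later steps has $e=0$, so it stays in its channel or goes to a lower one. If any of them changed channel, the last such step would enter $\beta$ from a higher channel at a level above $\operatorname{aim}(\alpha)$. Its source is not a bottom, and by (1) its target is not a top. This contradicts (R3). So the second point $x'$ of $X$ is already on the track of $y$.

If $(\alpha,\beta)$ is a test, then $x$ and $x'$ agree with $Y$ on one half of its block and with $Y'$ on the other half. So they agree with each other on the whole block, and $x<x'$ contradicts (R4).

If $(\alpha,\beta)$ is the initial pair, then $x$ has the same $w$-field as both $Y$ and $Y'$. This word lies in the ranges of both $f$ and $f'$, again a contradiction. Q.E.D.

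**Theorem 3.** If $m\ge3$, $k_1\ge\dots\ge k_m\ge 1$, $k_2\ge3$ and $k_3\ge2$, then $L(k_1,\dots,k_m)$ is coNEXPTIME-complete. The lower bound holds for implicational formulas.

*Proof of theorem.* The upper bound follows from Lemma 2. For $m=3$, the lower bound follows from Lemmas 1, 5 and 6.

For $m>3$, add new sorts forming chains of $k_4,\dots,k_m$ points, strictly demanded from the start sort. Ban all comparabilities between different new chains, and between the new chains and the old sorts other than the start. Above a start point, any copy of $F$ produced in Lemma 5 now extends to a copy of $\mathbf k_1+\dots+\mathbf k_m$. So Lemma 5 holds for the larger forbidden poset.

For the converse, add the new chains to $H$ directly above its root. It suffices to show that, for a connected poset $C$, if $P+C$ contains $Q+C$, then $P$ contains $Q$. We can then cancel the new chains one at a time and apply Lemma 6.

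An embedding of $Q+C$ into $P+C$ sends $C$ either onto $C$ or into $P$. In the first case it sends $Q$ into $P$. In the second, move the part of $Q$ that was sent into $C$ to the copy of $C$ in $P$. That copy is incomparable with the rest of the image, so we obtain an embedding of $Q$ into $P$. Q.E.D.

**Corollary 1.** Let $T$ consist of a root and $m$ disjoint chains above it, each with at least three points. Then $L(T)$ is coNP-complete if $m=1$, PSPACE-complete if $m=2$, and coNEXPTIME-complete if $m\ge3$.

*Proof of corollary.* For $m=1$ the crown is empty and $T$ is tame. The other cases are Theorems 2 and 3. Q.E.D.

**Corollary 2.** For finite $\mathcal T$, the logic $L(\mathcal T)$ has a cut-free labelled sequent calculus with the sub-formula property. Hence some such calculi are coNEXPTIME-complete, already on implicational formulas.

*Proof of corollary.* Omitting $T$ is expressed by the universal closure of
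$$\bigwedge_{a\le b}x_a\le x_b\ \to\ \bigvee_{a\not\le b}x_a\le x_b ,$$
where $a,b$ range over $T$. This is a geometric implication. Dyckhoff and Negri [3] give a sound and complete cut-free labelled calculus for the intuitionistic frames satisfying such conditions. Its additional rules act only on relational atoms.

Infinite frames add no refutations. Starting from a refuting point, select one witness for each refuted implication among the sub-formulas whose antecedent is not yet true, and repeat at the selected points. The set of true sub-formulas grows at each step, so this yields a finite refuting sub-poset. Thus the calculus proves exactly $L(\mathcal T)$. The last statement follows from Theorem 3. Q.E.D.

## 6 Conclusion

An implicational axiom can lower the complexity of $\mathbf M_\to$, preserve it, or raise it to the exponential upper bound. Among tree axioms, the three families of Definition 4 mark the whole boundary between polynomial counter-models and PSPACE-hardness. For disjoint chains of at least three points, the step from PSPACE to coNEXPTIME occurs between two and three chains.

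A tree with nine points, $\langle\mathbf 3+\mathbf 3+\mathbf 2\rangle$, already gives a coNEXPTIME-complete logic. By the upper bound of [5], this logic has no Natural Deduction system of the unlabelled form considered there, without provisos and with the sub-formula property, unless PSPACE = NEXPTIME. It does have a labelled calculus with that property. An extension of the PSPACE bound to labelled systems must therefore restrict the relational rules.

### 6.1 Further investigation

Theorem 1 is a complete dichotomy for tree axioms, but it gives only a lower bound for the trees that are not tame. Theorems 2 and 3 do not settle all of these. Among unions of chains, they leave open the cases with $m\ge3$ and $k_1+k_2\ge5$ in which $k_2\le2$ or $k_3=1$. The smallest are $L(4,1,1)$ and $L(3,2,1)$.

We also do not know whether the dichotomy holds for arbitrary finite sets of implicational axioms. Part of it does. The frames of such logics are closed under sub-posets [2, Ch. 11], so the proof of Theorem 1(1) applies to any of them that proves $\alpha_T$ for a tame $T$. The proof of Theorem 1(2) applies to any of them that is valid in all the posets $\Theta^*$ with $\Theta$ slow.
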